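# Conditional quantile estimation under random truncation when the truncation times are measured with error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate conditional quantiles of a left-truncated response when only noisy readings of the truncation times are available and the law of the errors is unknown. The truncation variable is nonnegative and independent of the covariate and the response. Its support starts below that of the response, which has a positive density on an interval. For square integrable errors that are centred given the response, we replace the Lynden-Bell weights by product-limit weights computed from one isotonic regression, with no tuning parameter. Under moment, smoothness and bounded variation conditions, the response distribution is then estimated at the root-$n$ rate, and the kernel conditional quantile has the same limit law as with exact truncation times. The latter remains true when the error scale $\sigma_n$ grows, provided $\sigma_n^2h^d\to0$, where $h$ is the bandwidth and $d$ the covariate dimension. For bounded truncation times and Gaussian errors, a local lower bound shows that this threshold cannot be improved.

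*AMS subject classifications:* 62G05, 62G20, 62N02

*Keywords:* Asymptotic normality; Isotonic regression; Kernel; Measurement error; Quantile function; Truncated data

## 1. Introduction

This paper deals with conditional quantile estimation from a left-truncated sample in which the truncation times are recorded inaccurately.

Let $Y$ be a lifetime, $X$ a covariate in $\mathbb R^d$, and $T$ a truncation time with distribution function (df) $G$, independent of $(X,Y)$. A subject enters the sample only if $Y\ge T$. Writing $F(\cdot|x)$ for the conditional df of $Y$ given $X=x$, we wish to estimate, for a fixed $p\in(0,1)$,
$$\xi_p(x)=\inf\{y:F(y|x)\ge p\}.$$

Lemdani, Ould-Saïd and Poulin [8] inverted a kernel estimator in which the $i$th observation has weight $1/G_n(Y_i)$, where $G_n$ is the Lynden-Bell estimator of $G$. In their construction the truncation times act only through $G_n$, which uses all $n$ observations, while the smoothing uses about $nh^d$ of them. The estimation of $G$ therefore leaves no trace in their limit law. This suggests that the truncation times carry more information than the estimator needs. How inaccurate may they be? The question arises, for instance, when age at death is certified but age at entry into a study is only recalled.

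The product-limit estimators of Lynden-Bell [9] were studied by Woodroofe [18] and by Stute and Wang [15]. Ould-Saïd and Lemdani [12] used them as regression weights, and Ould-Saïd, Yahia and Necir [13] extended the uniform rate of [8] to dependent data. Akritas and LaValley [1] treated conditional product-limit estimators. All these methods need the exact truncation times. Work on measurement error under truncation has considered covariates [3] and onset dates, whose errors affect $Y$ and $T$ together [11,20]. We know of no nonparametric rate for $F(\cdot|x)$ or $\xi_p(x)$ when the truncation times are noisy. One might expect a deconvolution problem, in which rates are logarithmic for Gaussian errors even when their law is known (see Hall and Lahiri [5]).

We show that no deconvolution is needed. If the errors are centred given $Y$, the regression of the reading on $Y$ is monotone and determines the weights. Under the assumptions of Section 4, isotonic regression then gives a root-$n$ estimator of the df of $Y$, and a conditional quantile estimator with the limit law found in [8]. We also determine how large the errors may be, and prove identifiability for independent errors of arbitrary law when $G$ is continuous. The response is always assumed to be observed exactly.

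Section 2 describes the model and Section 3 the estimators. Section 4 contains the assumptions and results, Section 5 some examples, and Section 6 the proofs.

## 2. Background for truncation models with noisy readings

Let $f$ be the density of $(X,Y)$ and $v$ that of $X$. Let $F$ and $f_Y$ be the df and density of $Y$, and let $a<b\le\infty$ be the endpoints of its support. Throughout we suppose that
$$T\ge0,\qquad \inf\{t:G(t)>0\}<a,\qquad f_Y>0\ \text{on }(a,b).\tag{1}$$
Put $\alpha=\mathbb P(Y\ge T)$. The law of a sampled subject is denoted by $\mathbf P$, with expectation $\mathbf E$. Under $\mathbf P$, the pair $(X,Y)$ has density $\alpha^{-1}G(y)f(x,y)$, so $Y$ has law $dF^*=\alpha^{-1}G\,dF$. Given $(X,Y)$, the variable $T$ has df $G(t)/G(Y)$ for $t\le Y$.

Let $(X_i,Y_i,T_i,U_i)$, $1\le i\le n$, be iid under $\mathbf P$. We observe only $X_i$, $Y_i$ and
$$Z_i=T_i+\sigma_nU_i .$$
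Both the scale $\sigma_n\ge0$ and the law of $U$ are unknown. A reading $Z_i$ may be negative or exceed $Y_i$.

Define
$$r(y)=\mathbf E[T|Y=y]=\frac1{G(y)}\int_{[0,y]}t\,dG(t),\qquad m(y)=y-r(y),\qquad H(y)=\int_0^yG(t)\,dt .$$
The function $r$ is nondecreasing, and $H=Gm$ by Fubini's theorem. Hence $m\ge H(a)>0$ and $(\log H)'=1/m$ almost everywhere. With $y_0$ the median of $F$, this gives
$$\frac1{G(y)}=\frac{m(y)}{H(y_0)}\exp\Big(-\int_{y_0}^y\frac{ds}{m(s)}\Big),\qquad a<y<b.\tag{2}$$
Formula (2) is the classical inversion of the mean residual life [6], or of the barycentre function of Azéma and Yor [2], applied to $-T$. It is useful here because $r(y)=\mathbf E[Z|Y=y]$ as soon as $\mathbf E[U|Y]=0$.

## 3. Weights, distribution function and quantile estimators

Label the observations so that $Y_1<\dots<Y_n$. Let $\tilde r_1\le\dots\le\tilde r_n$ minimize $\sum_i(Z_i-\tilde r_i)^2$, and put $r_{n,i}=\max(\tilde r_i,0)$. Set $w_1=1$ and, for $i\ge2$,
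$$w_i=w_{i-1}\Big(1-\frac{r_{n,i}-r_{n,i-1}}{Y_i-r_{n,i-1}}\Big)\ \text{ if } r_{n,i}<Y_i,\qquad w_i=0\ \text{ otherwise}.\tag{3}$$
These weights are nonnegative and nonincreasing. They estimate $1/G(Y_i)$ up to a common factor.

Let $k_d$ be a kernel on $\mathbb R^d$, $K_0$ a df and $h=h_n$ a bandwidth. Write $k_i=k_d((x-X_i)/h)$. With the convention $0/0=0$, our estimators are
$$\hat F_n(y)=\frac{\sum_iw_i\mathbf 1_{\{Y_i\le y\}}}{\sum_iw_i},\qquad 
\hat F_n(y|x)=\frac{\sum_iw_ik_iK_0((y-Y_i)/h)}{\sum_iw_ik_i},$$
$$\hat\xi_{p,n}(x)=\inf\{y:\hat F_n(y|x)\ge p\}.$$
Replacing $w_i$ by $1/G_n(Y_i)$ in $\hat F_n(y|x)$ gives the estimator of [8]. Replacing it by $1/G(Y_i)$ gives the oracle estimator, denoted by $\tilde F_n(y|x)$.

## 4. Assumptions and main results

For a function $u$ on $(a,b)$, let $\|u\|_{BV}$ be the sum of $\sup|u|$ and the total variation of $u$. Let $\Omega_0\subset\mathbb R^d$ be open and $\Omega\subset\Omega_0$ compact. Put
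$$\delta_n=\frac{1+\sigma_n}{\sqrt n},\qquad \ell_n=\sqrt{\frac{\log n}{nh^d}},\qquad \rho_n=\delta_n+\frac1{\sqrt{nh^d}} .$$
Besides (1), we use the following assumptions.

**A1** $\mathbb ET^2<\infty$, and $q(y)=F(y)(1-F(y))/(y^2f_Y(y))$ satisfies $\|q\|_{BV}<\infty$.

**A2** $\mathbf E[U|Y]=0$, $\mathbf EU^2<\infty$ and $\delta_n\to0$.

**A3** $k_d$ is a symmetric Lipschitz density with compact support, and $K_0$ has a symmetric density $k_0$ with compact support.

**A4** $h\to0$ and $nh^d/\log^4n\to\infty$.

**A5** $v$ is positive and $C^2$ on $\Omega_0$, and $F(y|x)$ is $C^2$ on $\Omega_0\times(a,b)$. With $f(y|x)=\partial_yF(y|x)$ and $f(x,y)=v(x)f(y|x)$, we have $\sup_{x\in\Omega_0}\|f(x,\cdot)/f_Y\|_{BV}<\infty$.

**A6** $nh^{d+4}\to0$.

**Remark 1.**

1. The df $G$ need not be continuous. The error may depend on $X$, $Y$ and $T$, and need not be centred given $X$.
2. The bounded variation conditions in A1 and A5 are not used in [8]. The condition on $q$ holds for Pareto laws. It also holds for every log-concave $f_Y$, since $F/f_Y$ is then nondecreasing and $(1-F)/f_Y$ nonincreasing.
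3. If the support of $Y$ has a gap, $r$ need not determine the weights. Let $T$ equal a point $t$ of the gap with probability $\beta$, and $0$ otherwise. On the support of $Y$, the function $r$ determines only $\beta t$, whereas the weights depend on $\beta$.

We begin with identifiability.

**Proposition 1.** *The law of $(X,Y,Z)$ under $\mathbf P$ determines $f$ within each of the following classes of models satisfying (1):*

*(i) those with $\mathbf E[Z-T|Y]=0$;*

*(ii) those in which $G$ is continuous and $Z-T$ is independent of $(T,Y)$, with an arbitrary law.*

Part (ii) needs neither centring nor moments. The estimation results below concern only the centred case.

For a function $\chi$ of bounded variation with $\int\chi\,dF=0$, put
$$\bar\chi(y)=\int_a^y\chi\,dF,\qquad \Gamma\chi(y)=\frac{\alpha}{H(y)}\Big\{\frac{\bar\chi(y)}{m(y)f_Y(y)}-\chi(y)\Big\},$$
and let $\varepsilon_i=Z_i-r(Y_i)$.

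**Proposition 2.** *Under A1 and A2, $\sup_y|\hat F_n(y)-F(y)|=O_{\mathbf P}(\delta_n)$. If $G$ is also strictly increasing on $(a,b)$, then, uniformly in $y$ and with $\psi_y(s)=\mathbf 1_{\{s\le y\}}-F(y)$,*
$$\hat F_n(y)-F(y)=\frac1n\sum_{i=1}^n\Big\{\frac{\alpha\psi_y(Y_i)}{G(Y_i)}+\Gamma\psi_y(Y_i)\,\varepsilon_i\Big\}+o_{\mathbf P}(\delta_n).$$

Thus errors of fixed size, Gaussian ones included, preserve the root-$n$ rate.

**Theorem 1.** *Under A1–A5,*
$$\sup_{x\in\Omega}\sup_{y\in\mathbb R}|\hat F_n(y|x)-\tilde F_n(y|x)|=O_{\mathbf P}(\delta_n)+o_{\mathbf P}\big((nh^d)^{-1/2}\big).$$
*If moreover $f(\xi_p(x)|x)>0$ on $\Omega$, then*
$$\sup_{x\in\Omega}|\hat\xi_{p,n}(x)-\xi_p(x)|=O_{\mathbf P}(\ell_n+h^2+\delta_n).$$

For bounded $\sigma_n$ this is the uniform rate of [8, Theorem 1], obtained here in probability.

Now fix $x\in\Omega_0$ and write $\xi=\xi_p(x)$. Put $\kappa=\int k_d^2$, $\chi_x(s)=(\mathbf 1_{\{s\le\xi\}}-p)f(s|x)/f_Y(s)$, and
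$$V_1=\frac{\alpha\kappa}{v(x)}\int\frac{(\mathbf 1_{\{s\le\xi\}}-p)^2}{G(s)}f(s|x)\,ds,\qquad V_2=\mathbf E\big[U^2\,\Gamma\chi_x(Y)^2\big],$$
$$s_n^2=\frac{V_1}{nh^d}+\frac{\sigma_n^2V_2}{n}.$$

**Theorem 2.** *Assume A1–A6 and $f(\xi|x)>0$. Then $\hat\xi_{p,n}(x)-\xi=O_{\mathbf P}(\rho_n)$, and the following hold.*

*(i) If $\sigma_n^2h^d\to0$, then*
$$\sqrt{nh^d}\,\big(\hat\xi_{p,n}(x)-\xi\big)\xrightarrow{\mathcal D}\mathcal N\big(0,V_1/f^2(\xi|x)\big).$$

*(ii) If $G$ is strictly increasing on $(a,b)$ and $V_2>0$, then, with no further condition on $\sigma_n$,*
$$s_n^{-1}\big(\hat\xi_{p,n}(x)-\xi\big)\xrightarrow{\mathcal D}\mathcal N\big(0,1/f^2(\xi|x)\big).$$

**Remark 2.** The constant $V_1$ is the variance for exact truncation times. It follows from [8, Lemma 6] by the delta method, which places $\alpha$ in the numerator. Also, $V_2>0$ whenever $\mathbf E[U^2|Y]>0$ a.s. Indeed, $\Gamma\chi_x=0$ a.e. would give $\bar\chi_x'=\bar\chi_x/m$ with $\bar\chi_x(a)=0$, and hence $\chi_x=0$ a.e.

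**Corollary 1.** *Put*
$$\hat s_n^2(y)=\frac{\sum_iw_i^2k_i^2\{K_0((y-Y_i)/h)-p\}^2}{(\sum_iw_ik_i)^2},$$
*and let $u_{1-\zeta/2}$ be the standard normal quantile of order $1-\zeta/2$. Under the assumptions of Theorem 2(i), the set*
$$\{y:|\hat F_n(y|x)-p|\le u_{1-\zeta/2}\,\hat s_n(y)\}$$
*contains $\xi$ with probability tending to $1-\zeta$.*

Our last result shows that the term $\sigma_n/\sqrt n$ is unavoidable, even when the error law is known.

**Theorem 3.** *Assume A1, A2, A5 and $f(\xi|x)>0$. Suppose that $T$ is bounded, that $\sigma_n\ge1$, and that $U$ is standard normal and independent of $(X,Y,T)$. Then there are $c>0$ and models $(f_\theta,G_\theta)$, $0\le\theta\le1$, with the following properties. They satisfy (1), A1 and A5, they have the same observed law of $(X,Y)$, and $(f_0,G_0)=(f,G)$. If $\xi_\theta$ is their $p$th conditional quantile at $x$, every sequence of estimators $\xi_n^\dagger$ satisfies*
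$$\liminf_n\ \sup_{0\le\theta\le\sigma_n/\sqrt n}\mathbf P_\theta\big(|\xi_n^\dagger-\xi_\theta|\ge c\,\sigma_n/\sqrt n\big)\ge\tfrac14 .$$

**Remark 3.** In this setting, if $\sigma_n^2h^d\to\infty$, no estimator attains the rate $(nh^d)^{-1/2}$ uniformly over these alternatives. The proof shows that they are contiguous to $(f,G)$ and that $\xi_\theta-\xi=O(\theta)$. Under the assumptions of Theorem 2, the estimator $\hat\xi_{p,n}(x)$ therefore attains the rate $\sigma_n/\sqrt n$ along them, and this rate is optimal.

## 5. Examples

### 5.1. Additive and multiplicative errors

Take $h=n^{-\beta}$ with $1/(d+4)<\beta<1/d$. By Theorem 2(i), centred errors with standard deviation $o(n^{\beta d/2})$ have no first-order effect. The errors may thus become much larger than the truncation times themselves.

Readings $Z=TM$ are also covered when $M$ is independent of $(X,Y,T)$, with mean one and finite variance. Taking for $M$ a rescaled Bernoulli variable, it suffices to ascertain $T$ on a fixed fraction of the subjects, chosen at random.

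### 5.2. One binary answer per subject

Suppose that $T$ and $Y$ are bounded by a known constant $B$. For each subject, draw $W$ uniformly on $(0,B)$ and ask only whether $T>W$. Then $Z=B\mathbf 1_{\{T>W\}}$ satisfies A2. Under the remaining assumptions of Theorem 2, this single answer yields the same limit law as the exact value of $T$.

Treating these readings as exact would fail. Only the subjects with $Z=0$ satisfy $Z\le Y$, and the Lynden-Bell estimator computed from them is their empirical df. Its limit has density proportional to $f_Y(y)\int_{[0,y]}(1-t/B)\,dG(t)$. This differs from $f_Y$ unless $G$ is constant on $(a,b)$.

## 6. Auxiliary results and proofs

The proofs in [8] rely on the uniform root-$n$ consistency of $G_n$. An isotonic estimator typically converges only at the rate $n^{-1/3}$, which is too slow for that argument when $d=1$. We control integrals of the weights instead, through the exact identity (10) below.

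Constants $C$ do not depend on $n$ and may change from line to line. We use two facts repeatedly: $\|u_1u_2\|_{BV}\le\|u_1\|_{BV}\|u_2\|_{BV}$, and $G(a)F(A)\le F^*(A)\le F(A)/\alpha$. Write $\|u\|_1=\int|u|\,dF$. For a signed measure $\nu$ on $(a,b)$, put
$$[\nu]_\eta=\sup\{|\nu(I)|: I\text{ an interval},\ F(I)\le\eta\}.$$

**Lemma 1.** *For $0<\eta\le1$,*
$$\Big|\int u\,d\nu\Big|\le\|u\|_{BV}[\nu]_1,\qquad \Big|\int u\,d\nu\Big|\le2[\nu]_\eta\big(\|u\|_{BV}+\eta^{-1}\|u\|_1\big).$$

**Proof.** Write $u$ as $u(a+)$ plus the difference of its positive and negative variations. These are monotone, so their upper level sets are intervals. Integrating over the levels gives the first bound.

For the second, split $(a,b)$ into $J=\lceil1/\eta\rceil\le2/\eta$ intervals of equal $F$-mass. Apply the first bound on each of them, noting that $\sup_I|u|$ is at most $J\int_I|u|\,dF$ plus the variation of $u$ on $I$. ∎

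Let $F_n^*$ be the empirical law of the $Y_i$, and put
$$\Delta_n=F_n^*-F^*,\qquad S_n(A)=\frac1n\sum_i\varepsilon_i\mathbf 1_{\{Y_i\in A\}}.$$
Here $\varepsilon_i=T_i-r(Y_i)+\sigma_nU_i$ is centred given $Y_i$. The indicators of intervals, multiplied by a fixed square integrable variable, form a Donsker class [17, Sections 2.5–2.6]. Hence, for $\nu_n=S_n$ or $\Delta_n$,
$$[\nu_n]_1=O_{\mathbf P}(\delta_n),\qquad [\nu_n]_{\eta_n}=o_{\mathbf P}(\delta_n)\ \text{ whenever }\eta_n=o_{\mathbf P}(1).\tag{4}$$
By Lemma 1, it follows that
$$\int u\,d\nu_n=o_{\mathbf P}(\delta_n)\tag{5}$$
uniformly over any random family of functions with $\sup\|u\|_{BV}=O_{\mathbf P}(1)$ and $\sup\|u\|_1=o_{\mathbf P}(1)$.

Let $r_n$ be the right-continuous step function with $r_n(Y_i)=r_{n,i}$, extended by $r_{n,1}$ to the left of $Y_1$. Put $m_n(y)=y-r_n(y)$. The next lemma uses a local form of Marshall's inequality [10], in the spirit of Kiefer and Wolfowitz [7]. See [4] for related uses of these tools.

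**Lemma 2.** *Assume A1 and A2. There are nonrandom $c_n<b$ with $1-F(c_n)=o(\delta_n)$ such that, with probability tending to one,*
$$0\le r_n(y)\le C\quad\text{and}\quad m_n(y)\ge y/C\qquad\text{on }(a,c_n].\tag{6}$$
*Put $e_n=(r_n-r)\mathbf 1_{(a,c_n]}$ and $d\mu_n=e_n\,dF^*$. Then $[\mu_n]_1=O_{\mathbf P}(\delta_n)$ and $\|e_n\|_1=O_{\mathbf P}(\delta_n^{1/2})$. If $G$ is strictly increasing on $(a,b)$, then also $[\mu_n-S_n]_1=o_{\mathbf P}(\delta_n)$.*

**Proof.** *Step 1: the bounds (6).* By (4), we can choose nonrandom $\tau_n>0$ with $\tau_n=o(\delta_n)$ and
$$[S_n]_{\sqrt{\delta_n}}+[\Delta_n]_{\sqrt{\delta_n}}=o_{\mathbf P}(\tau_n).$$
Treating separately the intervals with $F(I)\le\sqrt{\delta_n}$ and the others, we get
$$\sup_{F(I)\ge\tau_n}\frac{|S_n(I)|+|\Delta_n(I)|}{F(I)}=o_{\mathbf P}(1).$$
So, with probability tending to one, all these intervals contain observations, and
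$$z_n:=\sup_{F(I)\ge\tau_n}|S_n(I)|/F_n^*(I)=o_{\mathbf P}(1).$$

Define $c_n$ by $F(c_n)=1-2\tau_n$. For $y\le c_n$, define $y'$ by $F(y')=F(y)+\tau_n$. We use the min–max formula [14, Chapter 1]
$$\tilde r_i=\min_{l\ge i}\max_{j\le i}\frac{Z_j+\dots+Z_l}{l-j+1}.$$
Let $i$ be the index defining $r_n(y)$, and take for $l$ the last index with $Y_l\le y'$. Each average then runs over the observations in an interval that contains $[y,y']$ and ends at $y'$. Since $r$ is nonnegative and nondecreasing,
$$r_n(y)\le r(y')+z_n\le\mathbb ET+z_n,\qquad m_n(y)\ge H(a)-(y'-y)-z_n .$$
Now $y'-y\to0$ uniformly for $y$ in bounded sets, because $F$ is continuous and strictly increasing. For $y>\mathbb ET+H(a)$, the first inequality gives $m_n(y)\ge H(a)-z_n$. Thus $m_n\ge H(a)/2$ on $(a,c_n]$ with probability tending to one. As $y/m_n=1+r_n/m_n$, this proves (6), and with it $\|e_n\|_{BV}\le C$.

*Step 2: partial sums.* Let $M_n$ be the supremum of $|S_n(I)|$ over the intervals on which $r_n$ is constant. Consider a maximal block $j,\dots,l$ of equal values $\tilde r_i$. By the convex minorant characterization [14, Chapter 1], the sums $A_k=\sum_{i=j}^k(\tilde r_i-Z_i)$ are nonpositive for $j\le k\le l$, and $A_l=0$.

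The sequence $k\mapsto\sum_{i=j}^k(\tilde r_i-r(Y_i))$ is concave. It vanishes at $k=j-1$ and equals $\sum_{i=j}^l\varepsilon_i\ge-nM_n$ at $k=l$. It is therefore at least $-nM_n$ throughout, and $-2nM_n\le A_k\le0$.

Let $\tilde r_1,\dots,\tilde r_{l_0}$ be the negative fitted values. Replacing them by $0$ increases any partial sum by at most
$$-\sum_{i\le l_0}\tilde r_i=-\sum_{i\le l_0}Z_i\le-\sum_{i\le l_0}\varepsilon_i\le nM_n .$$
Hence $|\sum_{i\le k}(r_{n,i}-Z_i)|\le2nM_n$ for every $k$. Consequently
$$[\mu_n-S_n]_1\le4M_n+\sup_I\Big|\int_Ie_n\,d\Delta_n\Big|+[S_n]_{2\tau_n}.\tag{7}$$

*Step 3: conclusion.* By (4) and Lemma 1, the right side of (7) is $O_{\mathbf P}(\delta_n)$, and so is $[\mu_n]_1$. Lemma 1 then gives $\int e_n^2\,dF^*=\int e_n\,d\mu_n=O_{\mathbf P}(\delta_n)$, whence the bound on $\|e_n\|_1$. By (4) and (5), the last two terms of (7) are in fact $o_{\mathbf P}(\delta_n)$.

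If $G$ is strictly increasing, so is $r$. Fix $J$ and split $(a,b)$ into $J$ cells of equal $F$-mass. An interval of mass at least $4/J$ contains three consecutive cells. If $r_n$ is constant on it, then, for large $n$, $\|e_n\|_1$ exceeds a positive constant depending only on $J$ and $r$. So the largest mass of an interval on which $r_n$ is constant is $o_{\mathbf P}(1)$. By (4), $M_n=o_{\mathbf P}(\delta_n)$. ∎

Extend the weights to a step function $w_n$ in the same way as $r_n$. On the event (6), we may multiply $w_n$ by a positive constant, which changes none of the estimators, so that
$$w_n(y)=\frac{m_n(y)}{H(y_0)}\exp\Big(-\int_{y_0}^y\frac{ds}{m_n(s)}\Big),\qquad a<y\le c_n.\tag{8}$$
Indeed, the right side is constant between observations, and at $Y_i$ it is multiplied by the factor in (3).

**Lemma 3.** *Assume A1 and A2. Then $\|w_n\|_{BV}=O_{\mathbf P}(1)$ and $\|w_n-1/G\|_1=O_{\mathbf P}(\delta_n^{1/2})$. Uniformly over the functions $\chi$ with $\|\chi\|_{BV}\le1$ and $\int\chi\,dF=0$,*
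$$\int\chi\,Gw_n\,dF=O_{\mathbf P}(\delta_n).$$
*If $G$ is strictly increasing on $(a,b)$, this integral equals $\int\Gamma\chi\,dS_n+o_{\mathbf P}(\delta_n)$, again uniformly.*

**Proof.** We work on the event (6). The functions $m/y=1-r/y$ and $m_n/y=1-r_n/y$ are bounded away from zero and have bounded $BV$ norms on $(a,c_n]$. The same is therefore true of their reciprocals. Put
$$\lambda_n(y)=\exp\Big(-\int_{y_0}^y\frac{e_n}{m\,m_n}\,ds\Big),$$
where the integrand is taken to be $0$ beyond $c_n$. Dividing (8) by (2) gives
$$Gw_n=\lambda_n(1-e_n/m)\qquad\text{on }(a,c_n].\tag{9}$$

The integrand defining $\lambda_n$ is bounded in absolute value by $C|e_n(s)|/s^2\le C/s^2$. So $\|\lambda_n\|_{BV}\le C$. By Fubini's theorem and A1,
$$\|\lambda_n-1\|_1\le C\int\frac{|e_n(s)|}{s^2}\min\{F(s),1-F(s)\}\,ds\le C\int|e_n|\,q\,dF\le C\|e_n\|_1 .$$
Since $w_n$ is nonnegative and nonincreasing, (9) and Lemma 2 give the first two assertions.

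Next, $\int\chi\,dF=0$ implies
$$Q_\chi(y):=\frac{\bar\chi(y)}{y^2f_Y(y)}=q(y)\Big\{\frac1{F(y)}\int_a^y\chi\,dF-\frac1{1-F(y)}\int_y^b\chi\,dF\Big\}.$$
Running means of monotone functions are monotone, so $\|Q_\chi\|_{BV}\le C$.

Insert (9) and integrate $\int_a^{c_n}\lambda_n\,d\bar\chi$ by parts, using $\lambda_n'=-\lambda_ne_n/(mm_n)$. This gives the identity
$$\int\chi Gw_n\,dF=\int\Gamma_n\chi\,d\mu_n+\bar\chi(c_n)\lambda_n(c_n)+\int_{c_n}^b\chi Gw_n\,dF,\tag{10}$$
where
$$\Gamma_n\chi=\frac{\alpha\lambda_n}{G}\Big\{\frac ym\cdot\frac y{m_n}\,Q_\chi-\frac\chi m\Big\}\mathbf 1_{(a,c_n]} .$$
The last two terms of (10) are $O(1-F(c_n))=o(\delta_n)$. As $\|\Gamma_n\chi\|_{BV}\le C$, Lemmas 1 and 2 show that the first is $O_{\mathbf P}(\delta_n)$.

Finally, $\Gamma\chi=(\alpha/G)\{(y/m)^2Q_\chi-\chi/m\}$. Hence $\|\Gamma\chi\|_{BV}\le C$ and
$$\|\Gamma_n\chi-\Gamma\chi\|_1\le C\big(\|e_n\|_1+1-F(c_n)\big).$$
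When $G$ is strictly increasing, Lemma 2 allows us to replace $\mu_n$ by $S_n$, and (5) allows us to replace $\Gamma_n\chi$ by $\Gamma\chi$. Both replacements cost $o_{\mathbf P}(\delta_n)$. ∎

**Proof of Proposition 1.** Since $f$ is proportional to the observed density of $(X,Y)$ divided by $G$, it suffices to identify $G$ on $(a,b)$ up to a factor. In case (i), this is formula (2).

In case (ii), let $\phi$ be the characteristic function of $Z-T$. The function
$$\Phi_y(s)=\mathbf E[e^{\mathrm isZ}|Y=y]=\frac{\phi(s)}{G(y)}\int_0^ye^{\mathrm ist}\,dG(t)$$
is continuous in $y$, so it is identified at every $y\in(a,b)$. As a function of $y$, it satisfies
$$d\Phi_y(s)=\big(\phi(s)e^{\mathrm isy}-\Phi_y(s)\big)\,d\log G(y).$$

Suppose that $(G_1,\phi_1)$ and $(G_2,\phi_2)$ give the same $\Phi$. Let $g_1,g_2$ be the densities of $d\log G_1$ and $d\log G_2$ with respect to their sum, which has no atoms. For almost every $y$, we have
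$$g_1(y)\big(\phi_1(s)e^{\mathrm isy}-\Phi_y(s)\big)=g_2(y)\big(\phi_2(s)e^{\mathrm isy}-\Phi_y(s)\big)$$
for all rational $s$, and hence for all $s$. Let $\omega_y$ be the characteristic function of $T-y$ given $Y=y$ in the first model. For $s$ near $0$, division by $\phi_1(s)e^{\mathrm isy}$ gives
$$(g_1(y)-g_2(y))(1-\omega_y(s))=g_2(y)\big(\phi_2(s)/\phi_1(s)-1\big).$$

If $d\log G_1\ne d\log G_2$, this identity holds at two distinct points $y_1,y_2$ where $g_1\ne g_2$. The functions $1-\omega_{y_1}$ and $1-\omega_{y_2}$ are then proportional near $0$. They are entire, because $0\le T\le y$, and neither vanishes identically. They are thus proportional everywhere, so the two laws of $T-y$ are proportional on $(-\infty,0)$. This is impossible, since their left endpoints differ by $|y_1-y_2|$. ∎

**Proof of Proposition 2.** We have $\hat F_n(y)-F(y)=\int\psi_yw_n\,dF_n^*\big/\int w_n\,dF_n^*$. By Lemmas 1 and 3, the denominator is $\alpha^{-1}+o_{\mathbf P}(1)$. The numerator equals
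$$\int\frac{\psi_y}{G}\,d\Delta_n+\int\psi_y\Big(w_n-\frac1G\Big)d\Delta_n+\frac1\alpha\int\psi_yGw_n\,dF .$$
Apply Lemma 1 and (4) to the first term, (5) to the second, and Lemma 3 to the third. ∎

We turn to the conditional estimators. Put
$$\nu_{n,x}(A)=\frac1{nh^d}\sum_ik_i\mathbf 1_{\{Y_i\in A\}},\qquad \pi_x(s)=\int k_d(u)\frac{f(x-hu,s)}{f_Y(s)}\,du .$$
The expectation of $\nu_{n,x}$ is $\alpha^{-1}G\pi_x\,dF$. By A5, $\|\pi_x\|_{BV}\le C$ for $x\in\Omega$ and small $h$. Let $\bar\nu_{n,x}=\nu_{n,x}-\mathbf E\nu_{n,x}$.

**Lemma 4.** *Under A3–A5, for any nonrandom $\eta_n\in(0,1]$,*
$$\sup_{x\in\Omega}[\bar\nu_{n,x}]_{\eta_n}=O_{\mathbf P}\big(\sqrt{\eta_n}\,\ell_n+\ell_n^2\big).$$
*The same holds with $k_d^2$ in place of $k_d$.*

**Proof.** Fix $x$ and an interval $I$ with $F(I)\le\eta_n+2/n$. Then $\bar\nu_{n,x}(I)$ is a sum of independent centred variables bounded by $C/(nh^d)$, with total variance at most $CF(I)/(nh^d)$. By Bernstein's inequality, for large $M$, its absolute value exceeds $M(\sqrt{\eta_n}\ell_n+\ell_n^2)$ with probability at most $2n^{-M/C}$.

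Take a union bound over an $(h/n)$-net of $\Omega$ and over the intervals with endpoints among the $F^{-1}(j/n)$. There are $O(n^{d+3})$ such pairs. Any interval lies between two grid intervals whose masses differ by at most $2/n$, and $\nu_{n,x}$ is a positive measure. Passing to all intervals therefore costs $O(1/n)$. Since $k_d$ is Lipschitz, passing to all $x$ costs $O(1/(nh^d))$. Both are $O(\ell_n^2)$. ∎

**Proof of Theorem 1.** Put $v_h(x)=\int\pi_x\,dF$, which converges to $v(x)$ uniformly on $\Omega$. Define
$$F_h(y|x)=\frac1{v_h(x)}\int K_0\Big(\frac{y-s}h\Big)\pi_x(s)\,dF(s),$$
$$\psi(s)=K_0\Big(\frac{y-s}h\Big)-F_h(y|x),\qquad \chi=\frac{\psi\pi_x}{v_h(x)} .$$
Then $\int\chi\,dF=0$ and $\|\psi\|_{BV}+\|\chi\|_{BV}\le C$. Let
$$N=\int\psi w_n\,d\nu_{n,x},\qquad D=\int w_n\,d\nu_{n,x},$$
and define $\tilde N,\tilde D$ in the same way with $1/G$ in place of $w_n$. Thus $\hat F_n-F_h=N/D$ and $\tilde F_n-F_h=\tilde N/\tilde D$. The following bounds are uniform in $x\in\Omega$ and $y\in\mathbb R$.

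Lemmas 1 and 4 with $\eta=1$ give
$$\tilde N=O_{\mathbf P}(\ell_n),\qquad \tilde D=v_h(x)/\alpha+O_{\mathbf P}(\ell_n).\tag{11}$$
With $\eta=\delta_n^{1/2}$, Lemmas 1, 3 and 4 give, for $u=\psi$ or $u=1$,
$$\int u\,(w_n-1/G)\,d\bar\nu_{n,x}=O_{\mathbf P}(R_n),\qquad R_n=\delta_n^{1/4}\ell_n+\ell_n^2 .$$
Adding the contribution of $\mathbf E\nu_{n,x}$, we obtain
$$N-\tilde N=\frac{v_h(x)}\alpha\int\chi Gw_n\,dF+O_{\mathbf P}(R_n),\qquad D-\tilde D=O_{\mathbf P}(R_n+\delta_n^{1/2}).$$
By A4 we have $R_n=o(\rho_n)$, because
$$\delta_n^{1/4}\ell_n\le\rho_n\Big(\frac{\log^4n}{nh^d}\Big)^{1/8},\qquad \ell_n^2\le\rho_n\Big(\frac{\log^2n}{nh^d}\Big)^{1/2}.$$
Write $N/D-\tilde N/\tilde D=(N-\tilde N)/D+\tilde N(\tilde D-D)/(D\tilde D)$. Since $\int\chi Gw_n\,dF=O_{\mathbf P}(\delta_n)$ by Lemma 3, we get
$$\hat F_n(y|x)-\tilde F_n(y|x)=\int\chi Gw_n\,dF+o_{\mathbf P}(\rho_n),\tag{12}$$
and the first assertion follows.

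For the second, note that
$$v_h(x)F_h(y|x)=\iint k_d(u)k_0(t)\,v(x-hu)\,F(y-ht|x-hu)\,du\,dt .$$
By Taylor's formula, $F_h-F=O(h^2)$ uniformly on compact subsets of $\Omega_0\times(a,b)$. By the implicit function theorem, the graph of $\xi_p$ over $\Omega$ is such a subset, and $f(y|x)$ is bounded away from zero on a neighbourhood of it. On that neighbourhood, (11) and (12) give $\hat F_n-F=O_{\mathbf P}(\ell_n+h^2+\delta_n)$. The result follows because $\hat F_n(\cdot|x)$ is nondecreasing. ∎

**Proof of Theorem 2.** Let $y_n\to\xi$ be nonrandom, and take $y=y_n$ above. Then $\psi(s)\to\mathbf 1_{\{s\le\xi\}}-p$ and $\chi(s)\to\chi_x(s)$, boundedly, for $s\ne\xi$. The variable $\tilde N$ is a centred average, and dominated convergence gives
$$nh^d\operatorname{Var}\big(\alpha\tilde N/v(x)\big)\to V_1 .$$
Hence, by (11) and (12),
$$\hat F_n(y_n|x)-F_h(y_n|x)=\frac{\alpha\tilde N}{v(x)}+\int\chi Gw_n\,dF+o_{\mathbf P}(\rho_n).\tag{13}$$
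The right side is $O_{\mathbf P}(\rho_n)$. By A6,
$$F_h(y_n|x)-p=(y_n-\xi)\{f(\xi|x)+o(1)\}+o(\rho_n).\tag{14}$$
Taking $y_n=\xi\pm t_n\rho_n$, with $t_n\to\infty$ arbitrarily slowly, gives $\hat\xi_{p,n}(x)-\xi=O_{\mathbf P}(\rho_n)$.

In both cases (i) and (ii), $s_n$ is of the exact order $\rho_n$. We show that (13), divided by $s_n$, converges in law to $\mathcal N(0,1)$.

In case (i), $\delta_n=o((nh^d)^{-1/2})$ and $s_n^2\sim V_1/(nh^d)$, so only the first term of (13) matters. Its normalized summands are $O((nh^d)^{-1/2})$, and Lindeberg's theorem applies.

In case (ii), $\|\Gamma\chi-\Gamma\chi_x\|_1\to0$ by dominated convergence. Lemma 3 and (5) then give
$$\int\chi Gw_n\,dF=\frac{\sigma_n}n\sum_i\Gamma\chi_x(Y_i)U_i+o_{\mathbf P}(\rho_n),$$
since the terms $T_i-r(Y_i)$ contribute $O_{\mathbf P}(n^{-1/2})=o_{\mathbf P}(\rho_n)$. Both $\sqrt{nh^d}\,\tilde N$ and $n^{-1/2}\sum_i\Gamma\chi_x(Y_i)U_i$ satisfy Lindeberg's condition. By the Cauchy–Schwarz inequality, their covariance is at most
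$$C\big(\mathbf E[U^2\mathbf 1_{\{|X-x|\le Ch\}}]\big)^{1/2}\to0$$
in absolute value. They are therefore jointly asymptotically normal and independent, which proves the claim.

Finally, take $y_n=\xi+ts_n$ with $t\in\mathbb R$. By (14),
$$\mathbf P(\hat\xi_{p,n}(x)\le y_n)=\mathbf P(\hat F_n(y_n|x)\ge p)\longrightarrow \mathbf P\big(\mathcal N(0,1)\le tf(\xi|x)\big).\qquad∎$$

**Proof of Corollary 1.** With $y_n=\xi$, the preceding proof gives $\sqrt{nh^d}(\hat F_n(\xi|x)-p)\xrightarrow{\mathcal D}\mathcal N(0,V_1)$. Let $\nu^{(2)}_{n,x}$ be defined as $\nu_{n,x}$, with $k_d^2$ in place of $k_d$. Then
$$nh^d\hat s_n^2(\xi)=D^{-2}\int\Big\{K_0\Big(\frac{\xi-s}h\Big)-p\Big\}^2w_n^2(s)\,d\nu^{(2)}_{n,x}(s).$$
By Lemmas 1, 3 and 4, we may replace $\nu^{(2)}_{n,x}$ by its expectation, $w_n$ by $1/G$, and $D$ by $v(x)/\alpha$, with an error $o_{\mathbf P}(1)$. The resulting expression tends to $V_1$. ∎

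**Proof of Theorem 3.** Let $L$ be a smooth nondecreasing function going from $-1$ to $0$, with $L'$ compactly supported in $(a,b)$ and $L'(\xi)>0$. Put
$$G_\theta=Ge^{\theta L},\qquad f_\theta(x,y)\propto f(x,y)e^{-\theta L(y)} .$$
Then $G_\theta$ is a df. Since $G_\theta f_\theta\propto Gf$, the observed law of $(X,Y)$ does not depend on $\theta$.

Condition (1) is preserved. So is A1, because $q$ is multiplied by three bounded monotone functions, namely $F_\theta/F$, $(1-F_\theta)/(1-F)$ and $f_Y/f_{Y,\theta}$. In A5, the ratio $f(x,\cdot)/f_Y$ is unchanged, and the smoothness follows by an integration by parts in $y$.

The derivative of $F_\theta(\xi|x)$ at $\theta=0$ is
$$-\operatorname{Cov}\big(\mathbf 1_{\{Y\le\xi\}},L(Y)\,\big|\,X=x\big)>0 .$$
Hence $\xi-\xi_\theta\sim c_1\theta$ as $\theta\to0$, for some $c_1>0$.

Given $(X,Y)=(x',y)$, let $\Pi_\theta$ be the law of $T$. Its df is $G(t)e^{\theta(L(t)-L(y))}/G(y)$ for $t\le y$. All these laws are carried by one interval $[0,B]$, and $\nu=\Pi_\theta-\Pi_0$ has total variation at most $C\theta$.

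Let $\varphi$ be the $\mathcal N(0,\sigma_n^2)$ density and $\bar t$ the mean of $\Pi_0$. We bound the chi-square divergence of the two Gaussian mixtures by a standard device (see, e.g., [19]). Jensen's inequality gives
$$\Pi_0*\varphi(z)\ge e^{-B^2/(2\sigma_n^2)}\varphi(z-\bar t).$$
Since $\nu$ has total mass zero and $\sigma_n\ge1$,
$$\int\frac{(\nu*\varphi)^2}{\Pi_0*\varphi}\,dz\le e^{B^2/(2\sigma_n^2)}\iint\Big(e^{(t-\bar t)(t'-\bar t)/\sigma_n^2}-1\Big)\,d\nu(t)\,d\nu(t')\le\frac{C\theta^2}{\sigma_n^2}.$$

The chi-square divergence between the laws of the two $n$-samples is therefore at most $\exp(Cn\theta^2/\sigma_n^2)-1$. This is bounded for $\theta\le\sigma_n/\sqrt n$, which gives the contiguity used in Remark 3.

Take $\theta_n=c_2\sigma_n/\sqrt n$, with $c_2\in(0,1]$ so small that the divergence is at most $1$. The total variation distance is then at most $1/2$. By Le Cam's two-point bound [16, Chapter 2], under one of $\theta=0$ and $\theta=\theta_n$, any estimator errs by at least $|\xi-\xi_{\theta_n}|/2$ with probability at least $1/4$. The theorem follows with $c=c_1c_2/3$. ∎

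## References

[1] M.G. Akritas, M.P. LaValley, A generalized product-limit estimator for truncated data, J. Nonparametr. Stat. 17 (2005) 643–663.

[2] J. Azéma, M. Yor, Une solution simple au problème de Skorokhod, in: Séminaire de Probabilités XIII, Lecture Notes in Math. 721, Springer, 1979, pp. 90–115.

[3] L.-P. Chen, Semiparametric estimation for the transformation model with length-biased data and covariate measurement error, arXiv:1812.10758.

[4] P. Groeneboom, G. Jongbloed, Nonparametric Estimation under Shape Constraints, Cambridge University Press, 2014.

[5] P. Hall, S.N. Lahiri, Estimation of distributions, moments and quantiles in deconvolution problems, Ann. Statist. 36 (2008) 2110–2134.

[6] W.J. Hall, J.A. Wellner, Mean residual life, in: Statistics and Related Topics, North-Holland, 1981, pp. 169–184.

[7] J. Kiefer, J. Wolfowitz, Asymptotically minimax estimation of concave and convex distribution functions, Z. Wahrsch. Verw. Gebiete 34 (1976) 73–85.

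[8] M. Lemdani, E. Ould-Saïd, N. Poulin, Asymptotic properties of a conditional quantile estimator with randomly truncated data, J. Multivariate Anal. 100 (2009) 546–559.

[9] D. Lynden-Bell, A method of allowing for known observational selection in small samples applied to 3CR quasars, Mon. Not. R. Astron. Soc. 155 (1971) 95–118.

[10] A.W. Marshall, Discussion of Barlow and van Zwet's paper, in: Nonparametric Techniques in Statistical Inference, Cambridge University Press, 1970, pp. 174–176.

[11] J.H. McVittie, Analysis of left-truncated right-censored survival data with uncertainty of onset times, M.Sc. thesis, McGill University, 2017.

[12] E. Ould-Saïd, M. Lemdani, Asymptotic properties of a nonparametric regression function estimator with randomly truncated data, Ann. Inst. Statist. Math. 58 (2006) 357–378.

[13] E. Ould-Saïd, D. Yahia, A. Necir, A strong uniform convergence rate of a kernel conditional quantile estimator under random left-truncation and dependent data, Electron. J. Stat. 3 (2009) 426–445.

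[14] T. Robertson, F.T. Wright, R.L. Dykstra, Order Restricted Statistical Inference, Wiley, 1988.

[15] W. Stute, J.-L. Wang, The central limit theorem under random truncation, Bernoulli 14 (2008) 604–622.

[16] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[17] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[18] M. Woodroofe, Estimating a distribution function with truncated data, Ann. Statist. 13 (1985) 163–177.

[19] Y. Wu, P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments, Ann. Statist. 48 (2020) 1981–2007.

[20] Y. Zhong, R.J. Cook, Measurement error for age of onset in prevalent cohort studies, Applied Mathematics 5 (2014) 1672–1683.
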